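\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\gmin}{\mathrm{gap}_{\min}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Logarithmic Regret without a Fixed Horizon:\\ Linear MDPs versus Linear Mixture MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
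Reinforcement learning (RL) with linear function approximation has logarithmic regret when episodes have a fixed length and the minimal sub-optimality gap is positive. \citet{he21} proved this for both linear MDPs and linear mixture MDPs. We determine how far the fixed length can be relaxed, and the answer separates the two models. Let an episode last until the process returns to its initial state, and suppose that its length has a bounded $\alpha$-th moment under every policy. For every $\alpha\in[1,2)$ and every $f(T)=o(T^{1-\alpha/2})$, we construct a family of four-dimensional ergodic linear mixture MDPs, with two actions, bounded bias and gap at least $1/4$, such that every algorithm has regret at least $f(T)$ infinitely often on one fixed member. In a larger constant dimension, nearly the same exponent holds for all large $T$. We give a matching upper bound for ergodic linear mixture MDPs, which becomes $O(\log^2T)$ at $\alpha=2$. Linear MDPs, in contrast, admit $O(\log T\log\log T)$ regret with no assumption on episodes at all. All rates are for a fixed MDP as the number of steps $T$ grows.
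\end{abstract}

\section{Introduction}

Function approximation lets RL algorithms work in state spaces that are too large to enumerate. Its theory is built largely on two kinds of Markov decision process (MDP). In a \emph{linear MDP} \citep{jin20}, the transition kernel is a known combination of $d$ unknown measures, and one learns the action-value function directly. In a \emph{linear mixture MDP} \citep{ayoub20}, the kernel is an unknown combination of $d$ known kernels, and one learns the model.

Results for one model have usually been matched by results for the other. In particular, \citet{he21} showed that a positive minimal sub-optimality gap reduces the regret over $T$ steps from $\sqrt T$ to a power of $\log T$ in both. Their bounds are polynomial in a horizon $H$, and every episode must end after $H$ steps. Many systems restart only at random times, as a queue does when it empties. For finite ergodic MDPs this makes no difference to the rate, which remains logarithmic \citep{bk97,auer07,tewari08}. With infinitely many states, the guarantees we know for the two linear models in the average-reward setting grow at least like $\sqrt T$. This leads to the following question:
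\begin{center}
\emph{How much control of the episode length does a gap need in order to give logarithmic regret?}
\end{center}

For linear mixture MDPs, the threshold is a bounded second moment. Our main result, Theorem~\ref{thm:lower}, shows that a bounded moment of order $\alpha<2$ allows regret arbitrarily close to $T^{1-\alpha/2}$. The hard MDP does not change with $T$. It has a unique optimal action in every state, a constant gap and a bounded bias, and it is ergodic under every stationary policy. At $\alpha=1$ its episodes have mean length at most $3$, and yet the gap does not improve the exponent $1/2$ at all. Theorem~\ref{thm:mix} shows that $1-\alpha/2$ is the right exponent in the ergodic case, and gives $O(\log^2T)$ regret when $\alpha=2$.

For linear MDPs, no control is needed. Theorem~\ref{thm:lin} gives $O(\log T\log\log T)$ regret from a bounded bias and a positive gap alone, even with tied actions and several recurrent classes. Under identical assumptions on the gap, the bias and the episodes, the attainable regret is therefore polylogarithmic in one model and polynomial in the other. To our knowledge, this separation is new.

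\medskip\noindent\textbf{Notation}
We write $\|x\|$ for the Euclidean norm, $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$, and $\|V\|_\infty$ for the supremum norm. In upper bounds, the positive constants $c,C$ and those in $O(\cdot)$ may depend on the MDP but not on time, and may change from line to line. The notation $\tilde O(\cdot)$ also hides logarithms.

\section{Related Work}

\noindent\textbf{Logarithmic regret with a fixed horizon.}
\citet{he21} proved regret $\tilde O(d^3H^5/\gmin)$ for linear MDPs and $\tilde O(d^2H^5/\gmin)$ for linear mixture MDPs. \citet{papini21} and \citet{zhang24} obtained high-probability bounds for linear MDPs that do not grow with $T$. \citet{zhang26} proved an upper bound $\tilde O(d^2H^3/\gmin+d^6H^5)$ for linear MDPs, and a lower bound $\Omega(dH^3\log K/\gmin)$ over $K$ episodes. Our Lemma~\ref{lem:stable} charges each episode to its first sub-optimal action, an idea used by \citet{dann21} and \citet{zhang26}.

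\medskip\noindent\textbf{Logarithmic regret without a fixed horizon.}
For finite average-reward MDPs, logarithmic regret is attainable and in general necessary \citep{bk97,auer07,tewari08,jaksch10}. \citet{gl97} treat general state spaces with finitely many control laws, under recurrence conditions. \citet{chen22} prove logarithmic regret for linear stochastic shortest path problems with costs bounded away from zero. There, the expected remaining time of an optimal policy is bounded uniformly over states. Our moment condition concerns only episodes started from the initial state.

\medskip\noindent\textbf{Average reward with linear function approximation.}
Regret $\tilde O(\sqrt T)$ is known for linear MDPs with bounded bias \citep{wei21}, and for linear mixture MDPs with bounded diameter \citep{wu22} or bounded bias \citep{chae25}. The last two papers also prove $\sqrt T$ lower bounds. As in \citet{jaksch10}, their hard instances depend on $T$ and have gaps that vanish as $T$ grows. They leave open whether a fixed MDP with a positive gap allows logarithmic regret.

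\medskip\noindent\textbf{Lower bounds on a single instance.}
Placing infinitely many testing problems inside one instance is a standard route to such bounds in statistical learning \citep{antos98}. Storing the problems in successive digits of a linear parameter is a technique of \citet{li19} for contextual bandits. We use both ideas. The new difficulty is to keep the gap and the bias of constant size at all scales simultaneously.

\section{Preliminaries}

An MDP consists of a countable state space $\cS$, a finite action space $\cA$, a known reward $r:\cS\times\cA\to[0,1]$ and an unknown kernel $\PP(s'|s,a)$. We write $[\PP V](s,a)=\sum_{s'}\PP(s'|s,a)V(s')$. The agent starts at $s_1=o$ and follows one infinite trajectory. Policies and algorithms may be randomized and history-dependent. They are not told $T$.

We work with a number $\rho$ and a bounded function $Q^*$ that solve the Bellman optimality equation
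\begin{equation}\label{eq:bellman}
\rho+Q^*(s,a)=r(s,a)+[\PP V^*](s,a),\qquad V^*(s)=\max_aQ^*(s,a).
\end{equation}
Here $\rho\in[0,1]$ is the optimal average reward and $V^*$ is the \emph{bias}. We normalize $V^*(o)=0$.

\begin{definition}
The regret over $T$ steps is $\Reg(T)=\sum_{t=1}^T\big(\rho-r(s_t,a_t)\big)$.
\end{definition}

\begin{definition}[Minimal sub-optimality gap]
Let $\gap(s,a)=V^*(s)-Q^*(s,a)$. A pair $(s,a)$ is \emph{optimal} if its gap is zero, and $\gmin$ is the infimum of the nonzero gaps.
\end{definition}

\begin{assumption}\label{as:gap}
Equation \eqref{eq:bellman} has a bounded solution with $\gmin>0$.
\end{assumption}

Summing \eqref{eq:bellman} along the trajectory gives, for every policy and starting state,
\begin{equation}\label{eq:decomp}
\EE[\Reg(T)]=G(T)+\EE[V^*(s_{T+1})]-V^*(s_1),\qquad G(T):=\EE\sum_{t=1}^T\gap(s_t,a_t).
\end{equation}
If all pairs are optimal, the expected regret is bounded, so we exclude this case.

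Let $\tau\ge1$ be the number of steps until the process is next at $o$. An \emph{episode} is the part of the trajectory from one visit to $o$ until the next. The following assumption is used only for linear mixture MDPs.

\begin{assumption}[Episodes with $\alpha$ moments]\label{as:ep}
For some $\alpha\in[1,2]$ and $H<\infty$, every policy started at $o$ has $\EE[\tau^\alpha]\le H^\alpha$. In addition, every state can be reached from $o$ with positive probability using only optimal pairs.
\end{assumption}

The second condition holds whenever the MDP is \emph{ergodic}, meaning that every stationary policy induces an irreducible chain. A fixed horizon with a fixed initial state corresponds to $\tau\equiv H$.

Finally, a function $Q$ on $\cS\times\cA$ is \emph{$M$-separated} if $\max_bQ(s,b)-Q(s,a)\in\{0\}\cup[1/M,\infty)$ for all $(s,a)$. Its \emph{greedy policy} chooses uniformly among the maximizers of $Q(s,\cdot)$.

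\section{Model-free RL}

We begin with the model in which logarithmic regret survives.

\begin{assumption}[Linear MDP]\label{as:lin}
There are a known map $\phi:\cS\times\cA\to\RR^d$ with $\|\phi(s,a)\|\le1$ and an unknown map $\mu:\cS\to\RR^d$ with $\sum_{s'}\|\mu(s')\|<\infty$, such that $\PP(s'|s,a)=\la\phi(s,a),\mu(s')\ra$.
\end{assumption}

\subsection{Algorithm}

For $w\in\RR^d$, let $Q_w=r+\la\phi,w\ra$ and $V_w(s)=\max_aQ_w(s,a)$. Define
\[
\cW_M=\{w:\ \|w\|\le M,\ Q_w\text{ is $M$-separated}\}.
\]
These sets are compact and increase with $M$. Like the fixed-point method of \citet{wei21}, Algorithm~\ref{alg:lin} searches for an approximate solution of the empirical Bellman equation. It prefers solutions with a small norm and a large gap.

\begin{algorithm}[ht]
\caption{Separated value fitting}\label{alg:lin}
\begin{algorithmic}[1]
\FOR{phase $i=1,2,\dots$}
\STATE Set $n_i=i2^i$ and $\varepsilon_i=i^{-1/3}$. Act uniformly at random for $2n_i$ steps.
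\STATE Summing over the last $n_i$ steps, with $\phi_t=\phi(s_t,a_t)$, define
\[Z(w,\rho')=\frac1{n_i}\sum_t\phi_t\big(V_w(s_{t+1})-\la\phi_t,w\ra-\rho'\big).\]
\STATE Find $(w,\rho')\in\cW_M\times[0,1]$ with $\|Z(w,\rho')\|\le\varepsilon_i$, for the smallest possible integer $M\ge1$. If there is none, set $w=0$.
\STATE Follow the greedy policy of $Q_w$ for $2^{2^i}$ steps.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:lin}
Under Assumptions~\ref{as:gap} and~\ref{as:lin}, Algorithm~\ref{alg:lin} satisfies
\[\EE[\Reg(T)]=O(\log T\log\log T).\]
\end{theorem}

\begin{remark}
The algorithm knows neither the gap nor the size of the bias. The MDP need not be communicating, and \eqref{eq:bellman} may have other solutions with no positive gap. The proof rests on the fact that all candidate functions $Q_w$ lie in one finite-dimensional affine space.
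\end{remark}

\section{Model-based RL}

We now turn to the model in which the episode length matters.

\begin{assumption}[Linear mixture MDP]\label{as:mix}
There are a known map $\phi(s'|s,a)\in\RR^d$, a known bound $C_\theta$ and an unknown vector $\theta^*$ with $\|\theta^*\|\le C_\theta$, such that $\PP(s'|s,a)=\la\phi(s'|s,a),\theta^*\ra$. For every $V:\cS\to[0,1]$, the vector $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$ has norm at most $1$.
\end{assumption}

\subsection{Algorithm}

Algorithm~\ref{alg:mix} uses the value-targeted regression of \citet{ayoub20}, with random indicator functions as targets. Fix a distribution with full support on $\cS$. At each step $k$, draw an independent state $y_k$ from it and put $\psi_k=\phi(y_k|s_k,a_k)$. After $t$ steps, let
\[
\Sigma_t=I+\sum_{k\le t}\psi_k\psi_k^\top,\qquad
\hat\theta_t=\Sigma_t^{-1}\sum_{k\le t}\psi_k\mathbf 1\{s_{k+1}=y_k\}.
\]
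An \emph{$M$-candidate} is a triple $(\theta,\rho',Q)$ such that $Q$ is $M$-separated and $V=\max_aQ(\cdot,a)$ satisfies
\[
V(o)=0,\qquad\|V\|_\infty\le M,\qquad\rho'+Q=r+\la\phi_V,\theta\ra.
\]

\begin{algorithm}[ht]
\caption{Separated model fitting}\label{alg:mix}
\begin{algorithmic}[1]
\FOR{phase $i=1,2,\dots$}
\STATE Act uniformly at random for $i$ episodes.
\STATE Let $t$ be the number of steps so far, and set $\beta_i=C_\theta+\sqrt{d\log(4^i(1+t))}$.
\STATE Find an $M$-candidate $(\theta,\rho',Q)$ with $\|\theta-\hat\theta_t\|_{\Sigma_t}\le\beta_i$, for the smallest possible integer $M\ge1$. If there is none, set $Q=0$.
\STATE Follow the greedy policy of $Q$ for $2^i$ episodes.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:mix}
Under Assumptions~\ref{as:gap}, \ref{as:ep} and~\ref{as:mix}, Algorithm~\ref{alg:mix} satisfies
\[
\EE[\Reg(T)]=\begin{cases}O\big(T^{1-\alpha/2}\log^{\alpha/2}T\big),&1\le\alpha<2,\\ O(\log^2T),&\alpha=2.\end{cases}
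\]
\end{theorem}

The algorithm does not use $\alpha$, $H$ or $\gmin$. Our main theorem shows that no algorithm has a smaller exponent, even on the following restricted families.

\begin{definition}
A family $\{\mathcal M_\sigma\}$ indexed by infinite binary sequences $\sigma$ is \emph{$(\alpha,d)$-regular} if:
\begin{itemize}
\item its members share a state space, two actions, a reward function and a $d$-dimensional feature map, and satisfy Assumption~\ref{as:mix} with $C_\theta=2\sqrt d$;
\item each member satisfies Assumption~\ref{as:gap} with $\|V^*\|_\infty\le2$, $\gmin\ge1/4$, and exactly one optimal action in every state;
\item each member is ergodic and satisfies Assumption~\ref{as:ep} with exponent $\alpha$ and $H=3$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:lower}
Let $\alpha\in[1,2)$.
\begin{enumerate}
\item[(a)] For every $f(T)=o(T^{1-\alpha/2})$ there is an $(\alpha,4)$-regular family with the following property. For every algorithm, and almost every $\sigma$ under fair coin tossing, $\mathcal M_\sigma$ gives
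\[\EE[\Reg(T)]\ge f(T)\quad\text{for infinitely many }T.\]
\item[(b)] For every $0<\gamma<1-\alpha/2$ there are a dimension $d$ and an $(\alpha,d)$-regular family with the following property. For every algorithm, some $\mathcal M_\sigma$ gives
\[\EE[\Reg(T)]\ge T^\gamma\quad\text{for all sufficiently large }T.\]
\end{enumerate}
In both parts, the algorithm may know the family.
\end{theorem}

\begin{remark}
The theorem allows arbitrary instance-dependent constants in the regret bound that it refutes. Hence the horizon in the linear mixture bound of \citet{he21} cannot be replaced by any function of the mean episode length, the bias and the gap.
\end{remark}

\begin{remark}
The instance dependence of the constant in Theorem~\ref{thm:lin} is unavoidable. In the construction below, take $\alpha=1$, keep only level $1$, and let $\epsilon_1\to0$. This gives pairs of six-state MDPs, which are linear MDPs of dimension $12$. By the proof of Lemma~\ref{lem:key}, one member of each pair has regret at least a constant times $\sqrt{T_1}$ at time $T_1\to\infty$. Their bias stays bounded and their gap stays at least $1/4$.
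\end{remark}

\section{Proof of the Main Results}\label{sec:proof}

This section proves Theorem~\ref{thm:lower} and its key lemma. The upper bounds are proved in Appendix~\ref{app:upper}.

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that an action commits the agent to a loop for about $L$ steps, and that the loop has an unknown reward advantage of either $0$ or about $1/L$ per step. This creates a constant gap, but the two cases take about $L^2$ steps to distinguish. The moment condition allows such a decision in a fraction $L^{-\alpha}$ of the episodes. So the agent makes about $L^{2-\alpha}$ mistakes by time $T=L^2$.

To obtain a single hard MDP, we need loops of unbounded length, each reading one digit of a real parameter $\xi$. A loop sensitive enough to read a late digit is far too sensitive to the earlier ones, which would make the bias unbounded. If the agent could leave at any step, the gap would be lost, because leaving one step late would cost very little. We instead let the environment end the loop, at a rate that is quadratic in the mismatch between $\xi$ and the earlier digits that the loop expects. This rate is affine in $(\xi,\xi^2)$. The proof has three steps.

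\medskip\noindent\textbf{Step 1: Construction of the family}

Fix an integer $m\ge1$. Put $\epsilon_j=1/10$ for $j\le0$, and choose scales $0<\epsilon_j\le\epsilon_{j-1}/100$ for $j\ge1$. For $j\ge1$, define
\[
\eta_j=\epsilon_{j-m},\qquad p_j=\eta_j\epsilon_j/10,\qquad q_j=4^{-j}p_j^\alpha.
\]
All congruences below are modulo $m$. The sequence $\sigma=(\sigma_1,\sigma_2,\dots)$ is stored in the numbers
\[\xi_i=\sum_{l\ge1,\ l\equiv i}\sigma_l\epsilon_l,\]
which depend only on $i$ modulo $m$. A \emph{node of level $j$} is a binary word $u$ of length $j-1$, and we write $j(u)=j$. For such a node, set
\begin{equation}\label{eq:v}
x_u=\xi_j-\sum_{1\le l<j,\ l\equiv j}u_l\epsilon_l,\qquad
v_u=\frac{2\eta_jx_u/5}{p_j+x_u^2}=\frac{4\eta_jx_u}{\eta_j\epsilon_j+10x_u^2}.
\end{equation}

The states are $o,o^+,o^-$ and, for each node $u$, a decision state $c_u$ and two loop states $u^+,u^-$. The actions are $0$ and $1$. Let $\chi(s)=\pm1$ on states with superscript $\pm$, and $\chi(s)=0$ elsewhere. The reward is
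\[r(s,a)=\big(2+\chi(s)-a\big)/3.\]
For a node $u$ of level $j$, define the distribution $D_u$ by
\[
D_u(o)=p_j+x_u^2,\qquad D_u(u^\pm)=\frac{1-p_j-x_u^2}{2}\pm\frac{\eta_jx_u}{5}.
\]
The transitions are as follows. They depend on the action only at decision states.
\begin{itemize}
\item From $u^\pm$, the next state has law $D_u$. From $o^\pm$, it is $o$.
\item From $c_u$, action $1$ draws the next state from $D_u$. Action $0$ does so with probability $1/2$, and otherwise moves to $o$.
\item From $o$, the next state is $c_u$ with probability $q_{j(u)}$, and $o^\pm$ with probability $(1-\bar q)/2\mp\omega$, where
\[
\bar q=\sum_uq_{j(u)},\qquad\omega=\frac12\sum_uq_{j(u)}\max\{v_u/2,\ v_u-1\}.
\]
\end{itemize}
The parameter $\omega$ makes the optimal average reward equal to $2/3$ for every $\sigma$. Without it, time spent in a long loop would have an unbounded opportunity cost.

\medskip\noindent\textbf{Step 2: A constant gap at every scale}

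The next lemma is a direct verification, given in Appendix~\ref{app:regular}.

\begin{lemma}\label{lem:regular}
The family $\{\mathcal M_\sigma\}$ is $(\alpha,2m+2)$-regular. If $u=(\sigma_1,\dots,\sigma_{j-1})$, the optimal action at $c_u$ is $\sigma_j$. Moreover, every node has $|x_u|\le1/500$, and the probabilities $D_u(u^\pm)$ and $\PP(o^\pm|o,a)$ are at least $1/4$.
\end{lemma}

\noindent\textbf{Step 3: The cost of each digit}

Fix an algorithm, and let $G_\sigma(T)$ be the quantity $G(T)$ of \eqref{eq:decomp} in $\mathcal M_\sigma$. It is nondecreasing in $T$, and $\EE[\Reg(T)]\ge G_\sigma(T)-2$. Put
\[
T_j=\lfloor\epsilon_j^{-2}/32\rfloor,\qquad N_j=\lfloor T_j/24\rfloor\,q_j.
\]
Since $\epsilon_j\le10^{-3}$, there is an absolute constant $c_0>0$ with
\begin{equation}\label{eq:N}
N_j\ge c_0\,4^{-j}\eta_j^\alpha\epsilon_j^{\alpha-2}\ge c_0\,4^{-j}\eta_j^\alpha\,T_j^{1-\alpha/2}.
\end{equation}

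\begin{lemma}\label{lem:key}
Suppose that $N_j\ge32$. For every node $u$ of level $j$ there is a bit $b(u)$ such that every sequence $\sigma$ beginning with $(u,b(u))$ has $G_\sigma(T_j)\ge N_j/64$.
\end{lemma}

The conclusion holds whatever the later digits are. We can therefore choose the digits one at a time.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Take $m=1$, so that $d=4$, and choose the scales inductively. When $\epsilon_j$ is chosen, $\eta_j=\epsilon_{j-1}$ is already fixed. By \eqref{eq:N} and the hypothesis on $f$, a small enough $\epsilon_j$ gives
\[N_j\ge32\quad\text{and}\quad N_j/64-2\ge f(T_j).\]
This choice does not involve the algorithm. Under fair coin tossing, the events $\{\sigma_j=b(\sigma_1,\dots,\sigma_{j-1})\}$ are independent and have probability $1/2$. Almost surely infinitely many of them occur, and each gives $\EE[\Reg(T_j)]\ge f(T_j)$.

(b) Choose $\kappa>1$ close to $1$, and then $m$ large, so that
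\[\frac{2-\alpha-\alpha\kappa^{-m}}{2\kappa}>\gamma.\]
Take $\epsilon_j=100^{-j-1}\exp(-\kappa^j)$ for $j\ge1$. By \eqref{eq:N},
\[
\log N_j\ge\big(2-\alpha-\alpha\kappa^{-m}-o(1)\big)\kappa^j,\qquad
\log T_{j+1}=\big(2\kappa+o(1)\big)\kappa^j.
\]
Thus there is $j_0$ such that $N_j\ge32$ and $N_j/64-2\ge T_{j+1}^\gamma$ for all $j\ge j_0$. Set $\sigma_j=0$ for $j<j_0$, and $\sigma_j=b(\sigma_1,\dots,\sigma_{j-1})$ for $j\ge j_0$. If $j\ge j_0$ and $T_j\le T<T_{j+1}$, then
\[\EE[\Reg(T)]\ge G_\sigma(T_j)-2\ge T^\gamma.\qedhere\]
\end{proof}

\subsection{Proof of the Key Technical Lemma}

We must check that no part of the MDP reveals digit $j$ early. This includes the loops of all other levels, and the parameter $\omega$, which depends on every digit.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Take any $\sigma$ beginning with $(u,0)$ and any $\sigma'$ beginning with $(u,1)$. It suffices to prove
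\begin{equation}\label{eq:pair}
\max\{G_\sigma(T_j),G_{\sigma'}(T_j)\}\ge N_j/64.
\end{equation}
Indeed, if some extension of $(u,0)$ has $G_\sigma(T_j)<N_j/64$, then \eqref{eq:pair} shows that $b(u)=1$ works. Otherwise $b(u)=0$ works.

\emph{The two kernels are uniformly close.} Use primes for quantities in $\mathcal M_{\sigma'}$, and put $\delta=100\epsilon_j/99$. Every node $w$, of any level $l$, has $|x_w-x_w'|\le\sum_{k\ge j}\epsilon_k\le\delta$. The function $x\mapsto\sqrt{p_l+x^2}$ is $1$-Lipschitz, so
\[\Big|\sqrt{D_w(o)}-\sqrt{D_w'(o)}\Big|\le\delta.\]
We also have $|D_w(w^\pm)-D_w'(w^\pm)|\le(1/500+1/50)\delta\le\delta/10$.

The derivative of $x/(p_l+x^2)$ is at most $1/p_l$ in absolute value. There are $2^{l-1}$ nodes of level $l$, and $q_l\le4^{-l}p_l$. Therefore
\[
|\omega-\omega'|\le\frac12\sum_{l\ge1}2^{l-1}q_l\,\frac{2\eta_l}{5p_l}\,\delta\le\frac{\delta}{100}.
\]
The square root is $1$-Lipschitz on $[1/4,1]$. Also, mixing two distributions with a common one does not increase their Hellinger distance. Together with Lemma~\ref{lem:regular}, these facts give, for every $(s,a)$,
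\[
\sum_{s'}\Big(\sqrt{\PP(s'|s,a)}-\sqrt{\PP'(s'|s,a)}\Big)^2\le1.02\,\delta^2\le2\epsilon_j^2.
\]
By Lemma~\ref{lem:hell}, the laws of the first $T_j$ transitions in the two MDPs have total variation distance at most $\sqrt{2T_j\epsilon_j^2}\le1/4$.

\emph{The decision state is visited often.} Let $n=\lfloor T_j/24\rfloor$. Given the past, each episode has mean length at most $3$. By Markov's inequality, the first $n$ episodes take at most $T_j$ steps with probability at least $7/8$.

The transition from $o$ does not depend on the action. Hence the number of these episodes that visit $c_u$ is binomial with mean $nq_j=N_j$. By Chebyshev's inequality, it is at least $N_j/2$ with probability at least $1-4/N_j\ge7/8$.

\emph{Many visits are mistakes.} Let $E_a$ be the event that action $a$ is played at $c_u$ at least $N_j/4$ times in the first $T_j$ steps. We have shown that $\Pr_\sigma(E_0)+\Pr_\sigma(E_1)\ge3/4$. The total variation bound then gives
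\[\Pr\nolimits_{\sigma'}(E_0)+\Pr\nolimits_\sigma(E_1)\ge1/2.\]
One of these two probabilities is at least $1/4$. At $c_u$, action $1$ has gap at least $1/4$ in $\mathcal M_\sigma$, and action $0$ has gap at least $1/4$ in $\mathcal M_{\sigma'}$. So one of the two MDPs has $G(T_j)\ge\frac14\cdot\frac{N_j}4\cdot\frac14$, which is \eqref{eq:pair}.
\end{proof}

\section{Conclusion}

The two logarithmic regret theorems of \citet{he21} rely on the fixed horizon to different degrees. For linear MDPs, a polylogarithmic rate persists without any episodes. For ergodic linear mixture MDPs it persists when episode lengths have a bounded second moment, and the best exponent under a moment of order $\alpha<2$ is $1-\alpha/2$.

Our algorithms establish statistical rates only, and we make no claim about their computational cost. We do not know whether Theorem~\ref{thm:mix} holds without the reachability condition, or whether the dimension in Theorem~\ref{thm:lower}(b) must grow as $\gamma$ approaches $1-\alpha/2$.

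\appendix

\section{Additional Proofs of the Main Results}\label{app:upper}

For a number $\rho'$ and a bounded function $Q$ with $V=\max_aQ(\cdot,a)$, the \emph{residual} of $(\rho',Q)$ is the function
\[e=\rho'+Q-r-\PP V.\]
A nonempty set of states is \emph{closed} if no action can leave it.

\subsection{Proof of Theorem~\ref{thm:lin}}

The first lemma says that random actions settle in a closed set and explore all of its feature directions.

\begin{lemma}\label{lem:explore}
Under Assumption~\ref{as:lin}, there are finitely many closed sets $\cS_1,\dots,\cS_k$ and constants $c,C>0$ with the following property. Let $E_l$ be the span of $\phi(\cS_l\times\cA)$. Start from any state and act uniformly at random for $2n$ steps. With probability at least $1-Ce^{-cn}$, there is $l$ such that $s_{n+1}\in\cS_l$ and
\[
\Lambda:=\frac1n\sum_{t=n+1}^{2n}\phi_t\phi_t^\top\quad\text{satisfies}\quad x^\top\Lambda x\ge c\|x\|^2\ \text{ for all }x\in E_l.
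\]
\end{lemma}

The second says that a separated approximate solution has bounded regret forever.

\begin{lemma}\label{lem:rigid}
Under Assumptions~\ref{as:gap} and~\ref{as:lin}, for every closed set $\cS'$ and every $M\ge1$ there is $\delta_0>0$ with the following property. Suppose that $(w,\rho')\in\cW_M\times[0,1]$ and that the residual of $(\rho',Q_w)$ satisfies $|e|\le\delta_0$ on $\cS'\times\cA$. Then the greedy policy of $Q_w$, started in $\cS'$, has expected regret at most $2(M+1)$ over any fixed number of steps.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Put $w^*=\sum_{s'}\mu(s')(V^*(s')-\rho)$. By \eqref{eq:bellman}, $Q^*=Q_{w^*}$, so $w^*\in\cW_{M_0}$ for some integer $M_0$. The residual of any $(\rho',Q_w)$ equals $-\la\phi,g(w,\rho')\ra$, where
\[g(w,\rho')=\sum_{s'}\mu(s')\big(V_w(s')-\rho'\big)-w.\]
In phase $i$, with $\Lambda$ as in Lemma~\ref{lem:explore}, we have
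\[
Z(w,\rho')=\Lambda\,g(w,\rho')+Y(w),\qquad
Y(w)=\frac1{n_i}\sum_t\phi_t\big(V_w(s_{t+1})-[\PP V_w](s_t,a_t)\big).
\]
The map $Y$ is $2$-Lipschitz. For fixed $w$ with $\|w\|\le M_0$, its summands are martingale differences of norm at most $2(M_0+1)$. Apply Lemma~\ref{lem:conc}(i) to each coordinate at each point of an $(\varepsilon_i/4)$-net of this ball. This gives
\[
\Pr\Big(\sup_{\|w\|\le M_0}\|Y(w)\|>\varepsilon_i\Big)\le C\varepsilon_i^{-d}\exp(-cn_i\varepsilon_i^2).
\]
Call phase $i$ \emph{good} if this supremum is at most $\varepsilon_i$ and the event of Lemma~\ref{lem:explore} holds. The phase fails to be good with probability at most $Ci^{d/3}\exp(-ci^{1/3}2^i)$.

In a good phase, $(w^*,\rho)$ passes the test, because $g(w^*,\rho)=0$. The selected pair therefore has $w\in\cW_{M_0}$ and $\|\Lambda g(w,\rho')\|\le2\varepsilon_i$. All the features in $\Lambda$ lie in $E_l$, so the projection of $g(w,\rho')$ on $E_l$ has norm at most $2\varepsilon_i/c$. Thus $|e|\le2\varepsilon_i/c$ on $\cS_l\times\cA$.

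There are finitely many sets $\cS_l$, and $\varepsilon_i\to0$. Lemma~\ref{lem:rigid} therefore applies in every good phase from some fixed $i_0$ on. Each step has regret at most $1$, and the phase boundaries are deterministic. If step $T$ lies in phase $I$, then
\[
\EE[\Reg(T)]\le C+\sum_{i\le I}\big(2n_i+2M_0+2\big)+C\sum_{i\ge1}2^{2^i}i^{d/3}\exp(-ci^{1/3}2^i).
\]
The last series converges, so the bound is $O(I2^I)$. For $I\ge2$ we have $2^{2^{I-1}}\le T$, which gives the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mix}}

Let $L(s)$ be the supremum of $\EE[\tau]$ over all policies started at $s$. We have $L(o)\le H$. Any other state $s$ is reached within an episode with some probability $p>0$ under a suitable policy. Switching policies at that moment shows $pL(s)\le H$. So $L$ is finite everywhere, although it may be unbounded.

\begin{lemma}\label{lem:stable}
Suppose that Assumptions~\ref{as:gap} and~\ref{as:ep} hold. Let $Q$ be bounded with $V(o)=0$. Suppose that the residual of $(\rho',Q)$ satisfies $|e|\le\delta$ on optimal pairs and $|e|\le\gmin/2$ on all other pairs. Then:
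\begin{enumerate}
\item[(i)] every optimal pair satisfies $V(s)-Q(s,a)\le4\delta L(s)$;
\item[(ii)] under the greedy policy of $Q$, the expected sum of the gaps in one episode is at most $(8\delta H)^\alpha/\gmin^{\alpha-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
The triple $(\theta^*,\rho,Q^*)$ is an $M_0$-candidate for some integer $M_0$. Let $E$ be the span of all vectors $\phi(y|s,a)$, and let $E^*$ be the span of those with $(s,a)$ optimal. Choose finite sets $B$ and $B^*$ of triples $(s,a,y)$ whose features are bases of $E$ and $E^*$, using only optimal pairs in $B^*$. Say that a triple \emph{occurs} at step $k$ if it equals $(s_k,a_k,y_k)$.

For each triple in $B\cup B^*$, fix a shortest path of optimal pairs from $o$ to its state. Let $\mathcal Z$ be the finite set consisting of the pairs on these paths and the pairs in $B^*$. There is $p>0$ such that:
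\begin{itemize}
\item each triple in $B$ occurs with probability at least $p$ in an episode of uniform actions;
\item each triple in $B^*$ occurs with probability at least $p$ in an episode of any greedy policy for which all pairs in $\mathcal Z$ are greedy.
\end{itemize}

\emph{Coarse accuracy on all pairs.} Let $\mathcal E_i$ be the event that, when the candidate of phase $i$ is selected, we have $\|\theta^*-\hat\theta_t\|_{\Sigma_t}\le\beta_i$ and $t\le8^i$, and each triple in $B$ has occurred at least $pi^2/4$ times. By that time there have been at most $2^{i+1}$ episodes, of which at least $i^2/2$ were uniform. Lemma~\ref{lem:ridge}, Markov's inequality and Lemma~\ref{lem:conc}(ii) give
\[
\Pr(\mathcal E_i^c)\le4^{-i}+2H4^{-i}+d\exp(-pi^2/16)\le C4^{-i}.
\]
On $\mathcal E_i$, the selected triple is an $M_0$-candidate and $\|\theta-\theta^*\|_{\Sigma_t}\le2\beta_i\le C\sqrt i$. Its residual is $e=\la\phi_V,\theta-\theta^*\ra$. If a triple $(s,a,y)$ has occurred $n$ times, then
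\begin{equation}\label{eq:count}
|\la\phi(y|s,a),\theta-\theta^*\ra|\le\|\theta-\theta^*\|_{\Sigma_t}/\sqrt n\le C\sqrt{i/n}.
\end{equation}
Every $\phi_V(s,a)$ lies in $E$ and has norm at most $2M_0$, so its coordinates in our basis are bounded by a constant. Applying \eqref{eq:count} to $B$ gives $\|e\|_\infty\le C/\sqrt i$.

For all $i$ beyond some fixed $i_0$, this bound is at most $\gmin/2$. Increasing $i_0$ if necessary, Lemma~\ref{lem:stable}(i) then gives $V(s)-Q(s,a)<1/M_0$ on the finite set $\mathcal Z$. Since $Q$ is $M_0$-separated, all pairs in $\mathcal Z$ are greedy.

\emph{Fine accuracy on optimal pairs.} Let $\mathcal F_i$ be the event that each triple in $B^*$ occurs at least $p2^{i-2}$ times in phase $i-1$. For large $i$, the preceding paragraph and Lemma~\ref{lem:conc}(ii) give
\[
\Pr(\mathcal F_i^c)\le\Pr(\mathcal E_{i-1}^c)+d\exp(-p2^{i-4})\le C4^{-i}.
\]
For an optimal pair, $\phi_V(s,a)\in E^*$. On $\mathcal E_i\cap\mathcal F_i$, applying \eqref{eq:count} to $B^*$ therefore gives $|e|\le C\sqrt{i2^{-i}}$ on all optimal pairs.

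\emph{Summation.} Both events are determined before the greedy episodes of phase $i$ begin. Given the past, any episode has expected gap sum at most $H\|\gap\|_\infty$. By Lemma~\ref{lem:stable}(ii), the expected gap sum of phase $i$ is at most
\[Ci+C2^i(i2^{-i})^{\alpha/2}+C2^i4^{-i}.\]
Enlarging $C$ covers the finitely many early phases. For $T\ge2$, the first $T$ steps lie in the first $\lceil\log_2T\rceil$ phases. Summing over these phases and using \eqref{eq:decomp} proves both bounds.
\end{proof}

\section{Proof of Lemmas in Section~\ref{sec:proof}}\label{app:regular}

\subsection{Proof of Lemma~\ref{lem:regular}}

\begin{proof}
\emph{Loop values.} We use $\sum_{k>l}\epsilon_k\le\epsilon_l/99$ for $l\ge0$, and $\epsilon_j\le\eta_j/100$. Let $u$ have level $j$. Say that $u$ \emph{matches} if $u_l=\sigma_l$ for every $l<j$ with $l\equiv j$. By \eqref{eq:v}, there are three cases.
\begin{itemize}
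\item If $u$ does not match, the first such disagreement is at some $l\le j-m$. Then $|x_u|\ge\frac{98}{99}\eta_j$, so $|v_u|\le0.4\,\eta_j/|x_u|\le1/2$.
\item If $u$ matches and $\sigma_j=0$, then $0\le x_u\le\epsilon_j/99$, so $0\le v_u\le4/99$.
\item If $u$ matches and $\sigma_j=1$, then $1\le x_u/\epsilon_j\le100/99$ and $10x_u^2\le0.11\,\eta_j\epsilon_j$. So $4/1.11\le v_u\le400/99$.
\end{itemize}
Thus $v_u\in[7/2,9/2]$ in the third case, and $|v_u|\le1/2$ in the other two.

\emph{Valid probabilities.} We have $|x_u|\le\sum_{l\ge1}\epsilon_l\le1/500$, $\eta_j\le1/10$ and $p_j\le10^{-5}$. It follows that $\bar q\le10^{-5}/2$ and $|\omega|\le10^{-5}$. All the transition laws are therefore probability distributions, and $D_u(u^\pm)$ and $\PP(o^\pm|o,a)$ are at least $1/4$.

\emph{Bellman equation.} Define
\[
W(o)=0,\quad W(o^\pm)=\pm1,\quad W(u^\pm)=v_u\pm1,\quad W(c_u)=\max\{v_u/2,\ v_u-1\}.
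\]
By \eqref{eq:v}, the mean of $W$ under $D_u$ is $(1-p_j-x_u^2)v_u+2\eta_jx_u/5=v_u$. By the definition of $\omega$, $[\PP W](o,a)=0$. Consequently,
\[
\chi(s)-a+[\PP W](s,a)=\begin{cases}v_u/2,&s=c_u,\ a=0,\\ v_u-1,&s=c_u,\ a=1,\\ W(s)-a,&s\text{ is not a decision state.}\end{cases}
\]
Hence \eqref{eq:bellman} holds with $\rho=2/3$, $V^*=W/3$, and $3Q^*$ equal to this display. Since $|W|\le11/2$, we have $\|V^*\|_\infty\le2$.

Away from decision states, action $1$ has gap $1/3$. At $c_u$, the two values of $Q^*$ differ by $|v_u/2-1|/3\ge1/4$. Action $1$ is optimal there exactly when $u$ matches and $\sigma_j=1$.

\emph{Episodes.} Both actions give next-state distributions with the same support. Every state is reachable from $o$ and can reach $o$, so the MDP is ergodic.

An episode through $o^\pm$ has length $2$. An episode through $c_u$, with $u$ of level $j$, has length $2+X$, where $\Pr(X\ge k)\le(1-p_j)^k$ under any policy. Thus $\EE[(2+X)^2]\le4+4/p_j+2/p_j^2\le4/p_j^2$. Jensen's inequality gives $\EE[(2+X)^\alpha]\le(2/p_j)^\alpha$, and so
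\[
\EE[\tau^\alpha]\le2^\alpha+\sum_{j\ge1}2^{j-1}q_j(2/p_j)^\alpha=\tfrac32\,2^\alpha\le3^\alpha.
\]

\emph{Linear mixture structure.} Each transition probability is a linear function of
\[\vartheta=(1,\ \xi_1,\dots,\xi_m,\ \xi_1^2,\dots,\xi_m^2,\ \omega)\in\RR^d,\qquad d=2m+2,\]
with coefficients that do not depend on $\sigma$. For fixed $(s,a)$, the coefficient of $1$ is a probability distribution over next states. Each other coefficient is a signed measure of total mass $0$ whose absolute values sum to at most $2$. Every coefficient therefore integrates any $V:\cS\to[0,1]$ to a number in $[-1,1]$.

Let $\phi$ be the vector of coefficients divided by $\sqrt d$, and let $\theta^*=\sqrt d\,\vartheta$. Then $\|\phi_V\|\le1$ and $\|\theta^*\|\le2\sqrt d$, as required.
\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:upper}}

\subsection{Proof of Lemma~\ref{lem:explore}}

\begin{proof}
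Choose a finite set $F$ with $\sum_{s'\notin F}\|\mu(s')\|\le1/2$. Then $\PP(F|s,a)\ge1/2$ for every pair, so every closed set meets $F$.

Let $R(s)$ be the set of states reachable from $s$, including $s$. Call $s$ \emph{essential} if $s\in R(s')$ for all $s'\in R(s)$. The sets $R(s)$ with $s$ essential are closed, and any two are equal or disjoint. Each meets $F$, so there are finitely many of them. These are $\cS_1,\dots,\cS_k$.

Every state $s$ can reach one of these sets. To see this, choose $f\in R(s)\cap F$ minimizing $|R(f)\cap F|$. Given $s'\in R(f)$, pick $f'\in R(s')\cap F$. Then $R(f')\cap F\subseteq R(f)\cap F$, and minimality forces equality. Hence $f\in R(f')\subseteq R(s')$, so $f$ is essential.

For each $l$, choose pairs in $\cS_l\times\cA$ whose features form a basis of $E_l$. The set $F$ is finite and is entered with probability at least $1/2$ at every step. Hence there are an integer $h$ and $p>0$ such that, under uniform actions:
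\begin{itemize}
\item from any state, $\bigcup_l\cS_l$ is entered within $h$ steps with probability at least $p$;
\item from any state of $\cS_l$, each basis pair of $\cS_l$ is played within $h$ steps with probability at least $p$.
\end{itemize}
Split each half of the $2n$ steps into blocks of length $h$, and apply Lemma~\ref{lem:conc}(ii). With probability at least $1-Ce^{-cn}$, the first half ends in some $\cS_l$, and the second half plays each of its basis pairs at least $cn$ times. The sum of $\phi\phi^\top$ over these pairs is positive definite on $E_l$, which gives the bound on $\Lambda$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rigid}}

\begin{proof}
On the compact set $\cW_M\times[0,1]$, the map $(w,\rho')\mapsto\sup_{\cS'\times\cA}|e|$ is Lipschitz. Remove all points at distance less than $1/(4M)$ from a zero of this map. The remaining set is compact and contains no zero, so the map exceeds some $\delta_0>0$ on it.

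A pair $(w,\rho')$ as in the statement is therefore within $1/(4M)$ of a pair $(\bar w,\bar\rho)\in\cW_M\times[0,1]$ that solves the Bellman equation exactly on $\cS'$. The functions $V_w-Q_w$ and $V_{\bar w}-Q_{\bar w}$ differ by less than $1/(2M)$. Both take values in $\{0\}\cup[1/M,\infty)$, so they have the same zeros. Thus $Q_w$ and $Q_{\bar w}$ have the same greedy policy.

Since $\cS'$ is closed, identity \eqref{eq:decomp} holds there for $(\bar\rho,Q_{\bar w})$. We have $\|V_{\bar w}\|_\infty\le M+1$. Over $n$ steps, the greedy policy therefore earns at least $n\bar\rho-2(M+1)$ in expectation, and no policy earns more than $n\bar\rho+2(M+1)$. A policy that is greedy for $Q^*$ earns at least $n\rho-2\|V^*\|_\infty$. Letting $n\to\infty$ gives $\bar\rho\ge\rho$, and the claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}

\begin{proof}
Put $U=V-V^*$ and $\lambda=\rho-\rho'$. Then $U(o)=0$ and $Q-Q^*=\PP U+e+\lambda$. If $a^*$ is optimal at $s$ and $a$ is greedy for $Q$ at $s$, then
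\begin{align*}
U(s)&\ge(Q-Q^*)(s,a^*)\ge[\PP U](s,a^*)+\lambda-\delta,\\
U(s)&=(Q-Q^*)(s,a)-\gap(s,a)\le[\PP U](s,a)+\lambda+\delta-\tfrac12\gap(s,a).
\end{align*}
The last inequality uses $e\le\delta+\gap/2$, which holds on every pair.

Iterate the first line along optimal actions, and the second along the greedy policy, until the next visit to $o$. Optional stopping applies because $U$ and $\gap$ are bounded and $L(s)<\infty$. Let $\ell^*,\ell\in[1,L(s)]$ be the two expected durations. Let $\Gamma(s,a)$ be the expected gap sum of the second run, whose first action is $a$. We obtain
\[
(\lambda-\delta)\ell^*\le(Q-Q^*)(s,a^*)\le U(s)\le(\lambda+\delta)\ell-\tfrac12\Gamma(s,a).
\]
Taking $s=o$ shows that $|\lambda|\le\delta$. Hence, for every $s$,
\begin{equation}\label{eq:sandwich}
-2\delta L(s)\le(Q-Q^*)(s,a^*)\le U(s)\le2\delta L(s)-\tfrac12\Gamma(s,a).
\end{equation}
Part (i) follows because $V(s)-Q(s,a^*)=U(s)-(Q-Q^*)(s,a^*)$.

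Inequality \eqref{eq:sandwich} also gives $\Gamma(s,a)\le8\delta L(s)$. If $a$ is greedy but not optimal, then $\Gamma(s,a)\ge\gmin$, and so
\[
\Gamma(s,a)\le\Gamma(s,a)^\alpha/\gmin^{\alpha-1}\le\big(8\delta L(s)\big)^\alpha/\gmin^{\alpha-1}.
\]
Run one greedy episode. Let $J$ be the event that it contains a sub-optimal pair, and let $(\tilde s,\tilde a)$ be the first such pair. The expected gap sum of the episode is $\EE[\mathbf 1_J\Gamma(\tilde s,\tilde a)]$. It remains to show that $\EE[\mathbf 1_JL(\tilde s)^\alpha]\le H^\alpha$.

Fix $\varepsilon\in(0,1)$. Consider the policy that follows the greedy policy until it first draws a sub-optimal action. It discards that action and switches to a policy whose expected remaining time is at least $(1-\varepsilon)L(\tilde s)$. Assumption~\ref{as:ep} and the conditional Jensen inequality give
\[H^\alpha\ge(1-\varepsilon)^\alpha\,\EE[\mathbf 1_JL(\tilde s)^\alpha].\]
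Letting $\varepsilon\to0$ proves (ii).
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Azuma--Hoeffding and Chernoff inequalities]\label{lem:conc}
(i) If $X_1,\dots,X_n$ are martingale differences with $|X_k|\le b$, then $\Pr(|\sum_kX_k|\ge x)\le2\exp(-x^2/(2nb^2))$ for all $x>0$.
(ii) Suppose that each of $n$ trials succeeds with probability at least $p$ given the past. Then fewer than $np/2$ succeed with probability at most $\exp(-np/8)$.
\end{lemma}

\begin{lemma}[A case of Theorem~2 in \citealt{ay11}]\label{lem:ridge}
Suppose that $\|\psi_k\|\le1$ and $\|\theta^*\|\le C_\theta$. Suppose that each response lies in $[0,1]$ and has mean $\la\psi_k,\theta^*\ra$ given $\psi_k$ and the past. Let $\hat\theta_t$ be the ridge estimate with $\Sigma_t=I+\sum_{k\le t}\psi_k\psi_k^\top$. For $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $t$,
\[\|\hat\theta_t-\theta^*\|_{\Sigma_t}\le C_\theta+\sqrt{d\log((1+t)/\delta)}.\]
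\end{lemma}

\begin{lemma}[Hellinger comparison]\label{lem:hell}
Let $\beta\in[0,1]$, and suppose that two kernels satisfy $\sum_{s'}\big(\sqrt{\PP(s'|s,a)}-\sqrt{\PP'(s'|s,a)}\big)^2\le2\beta$ for all $(s,a)$. Under the same algorithm and initial state, the laws of the first $T$ transitions have total variation distance at most $\sqrt{2T\beta}$.
\end{lemma}

\begin{proof}
This is standard. Let $A$ be the sum, over all histories of $T$ transitions, of the geometric mean of their two probabilities. The action probabilities are the same under both laws, and $\sum_{s'}\sqrt{\PP(s'|s,a)\PP'(s'|s,a)}\ge1-\beta$. Summing out the last transition repeatedly gives $A\ge(1-\beta)^T\ge1-T\beta$. By the Cauchy--Schwarz inequality, the total variation distance is at most $\sqrt{1-A^2}\le\sqrt{2T\beta}$.
\end{proof}

\end{document}
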